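\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain} \newtheorem{theorem}{Theorem}
\theoremstyle{plain} \newtheorem{definition}{Definition}
\theoremstyle{remark} \newtheorem{ex}{Example}

\title{The Shortest Universal Marginalization Machine
for a Given Accuracy and Number of Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short a linear code can be if its soft decoder
must reproduce every joint probability mass function (PMF) of $N$
variables over $\GF(q)$ within total variation distance $\eps$.
The known construction uses the dual Hamming code, of length
$M=(q^N-1)/(q-1)$. We show that, with at most $r$ parity checks,
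the least length is $(1+o(1))MR/(R+\log r)$, where
$R=\log\frac{(1+\eps)^2}{4\eps}$. This holds for fixed $q$ as
$N\to\infty$, whenever $\eps>0$ is bounded away from one and
$r\le q^N$ grows faster than every power of $N$. In particular,
any fixed error allows a code shorter than the dual Hamming code
by a factor of order $N$, and no larger factor is possible.
Decoding is assumed to be exact, and the soft inputs may be
arbitrary positive reals.
\end{abstract}

\section{Introduction}

A soft decoder is a device that computes marginals. Its code is
fixed, and only its inputs can be changed. Bayramo\u{g}lu and
Y\i lmaz \cite{by} showed that the inputs of the dual Hamming code
of length $M=(q^N-1)/(q-1)$ can be set so that $N$ of its symbols
have any given strictly positive joint PMF. They called this
decoder a universal marginalization machine (UMM).

An input over $\GF(q)$ has $q-1$ degrees of freedom and a joint
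PMF has $q^N-1$. Hence, no shorter code does the same job exactly.
This count says nothing once an error is tolerated. We find the
least length $L(N,\eps,r)$ of a UMM that has error at most $\eps$
in total variation and uses at most $r$ parity checks. For fixed
$q$ and $N\to\infty$,
\begin{equation}
L(N,\eps,r)=(1+o(1))\,\frac{M\,R(\eps)}{R(\eps)+\log r},
\label{main}
\end{equation}
where
\begin{equation}
R(\eps)\triangleq\log\frac{(1+\eps)^2}{4\eps}.
\end{equation}
The conditions are that $\eps>0$ stays away from one, $r\le q^N$,
and $\log r/\log N\to\infty$. The choice $r=q^N$ is the same as
placing no limit on the checks.

The formula can be read as follows. Each of the $q^N$ probabilities
takes $R$ nats to describe. A real input parameter can hold one
probability exactly, and through its rank among the other
parameters it can hold $\log r$ further nats. The construction
uses both kinds of storage at once. The lower bound rests on a
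property of all linear codes: after a coarse classification of the
inputs, the posterior of a few symbols is close to a ratio of
polynomials whose degree is about the number of checks, and not the
length.

Shorter codes are considered in \cite{thesis} for special PMFs.
The closest work on all PMFs that we know of concerns restricted
Boltzmann machines. The approximators of \cite{mr} reach
arbitrarily small error and have at least $2^N-1$ parameters. The
bounds of \cite{mra} guarantee a constant divergence with a
constant fraction of $2^N$ hidden units. At any fixed total
variation error, our binary machine has $O(2^N/N)$ parameters.

Several ideas are borrowed. Saving a factor $N$ is familiar from
circuit synthesis \cite{lupanov}, and reading many bits from one
real weight is familiar from neural networks \cite{yarotsky}. We
store data in an ordering, as in rank modulation \cite{rank}, and
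read it as a write-once memory \cite{wom}. The many sets of ground
states that result are akin to the many facets of the $0/1$
polytopes in \cite{bp,cf}. The converse uses Warren's count of sign
patterns \cite{warren} and a decomposition in the spirit of code
sparsification \cite{kps}.

Section~\ref{space} measures the space of PMFs and defines the
problem. Section~\ref{fact} gives the construction, and
Section~\ref{degree} gives the polynomial approximation.
Section~\ref{umm} proves (\ref{main}).

\section{The Metric Space of PMFs\label{space}}

Logarithms are natural unless a base is shown, and
$z_+=\max(z,0)$. The total variation distance is
\begin{equation}
\Delta(p,p')\triangleq\sum_x\,(p(x)-p'(x))_+ . \nonumber
\end{equation}
Let $\Gamma(v,\eps)$ be the least number of PMFs on $v$ letters
such that every PMF on these letters is within $\eps$ of one of
them. By the usual volume argument, a $\delta$-separated set of
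such PMFs has at most $(1+1/\delta)^v$ members. The following
auxiliary estimate explains the function $R$. Its proof is the
standard change of measure of rate distortion theory \cite{berger}.

\begin{theorem}\label{cover}
Let $0<\eps<\eps'<1$. For every $v\ge1$,
\begin{equation}
\Gamma(v,\eps)\ge\frac{\eps}{2ev}\,e^{vR(\eps)}. \nonumber
\end{equation}
For fixed $\eps$ and $\eps'$,
$\Gamma(v,\eps')\le e^{vR(\eps)+O(\sqrt v)}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $\theta=(1-\eps)/(1+\eps)$,
$\lambda=\theta/(1-\theta)$ and
$\varphi(x,y)=\min(x,y)-\theta\max(x,y)$. Let $X_1,\ldots,X_v$ be
independent, each equal to $0$ with probability $1-\theta$ and
otherwise exponential with mean $1/\theta$. Since
$\lambda-\theta=\lambda\theta$, for every $y\ge0$ we have
\begin{align}
\E e^{\lambda\varphi(X_1,y)}
&=(1-\theta)e^{-\lambda\theta y}
 +\theta^2e^{-\lambda\theta y}\int_0^y e^{\lambda\theta x}dx
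 \nonumber\\
&\quad+\theta^2e^{\lambda y}\int_y^\infty e^{-\lambda x}dx
 =1-\theta^2=e^{-R(\eps)}. \nonumber
\end{align}
The sum $T=\sum_iX_i$ has mean $v$, so $T\le2v$ with probability
at least $1/2$. Fix an optimal cover. Some center $y$ satisfies
$\sum_i\varphi(X_i,Ty_i)\ge0$: take one within $\eps$ of $X/T$, or
any center if $T=0$. Round $T$ down to a multiple $T_0$ of
$1/\lambda$. As $\varphi$ is $1$-Lipschitz in $y$, we get
$\sum_i\varphi(X_i,T_0y_i)\ge-1/\lambda$. For fixed $(y,T_0)$,
this has probability at most $e\cdot e^{-vR(\eps)}$ by Markov's
inequality. There are at most $2v\lambda+1\le v/\eps$ values of
$T_0$ in $[0,2v]$, and the union bound gives the claim.

\emph{Upper bound.} Put $\delta=(\eps'-\eps)/3$, let $T$ be a
large constant, and write a PMF as $x/v$ with $\sum_ix_i=v$. If
$\sum_{x_i\le T}x_i\le(\eps+\delta)v$, then $x/v$ is within
$\eps+\delta$ of a PMF supported on at most $v/T$ letters. Such
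PMFs have a $\delta$-cover of size
$(eT(1+1/\delta))^{v/T}\le e^{vR(\eps)}$ when $T$ is large.

Consider any other $x$. For $0<a<1$ put $\beta=\eps(1-a)/a^2$ and
$Y_i=(x_i+\xi_i)_+$. Here the $\xi_i$ are independent, and each is
exponential with mean $\eps/a$ with probability $a$, and otherwise
is minus an exponential with mean $\beta$. Then
$\E(Y_i-x_i)_+=\eps$. The average of $\E(x_i-Y_i)_+$ over $i$ is
\begin{equation}
\frac{1-a}{v}\sum_i\beta(1-e^{-x_i/\beta}), \nonumber
\end{equation}
which lies between $(1-a)e^{-T/\beta}(\eps+\delta)$ and $1-a$. By
continuity it equals $\eps$ for some $a\in[a_0,1-\eps]$, where
$a_0>0$ does not depend on $x$ or $v$. Fix this $a$. By Chebyshev's
inequality, with probability at least $1/2$ both
$\sum_i(Y_i-x_i)_+$ and $\sum_i(x_i-Y_i)_+$ equal
$\eps v+O(\sqrt v)$. On this event $Y/\sum_iY_i$ is within
$\eps+O(v^{-1/2})$ of $x/v$.

Let $\sigma=a/(1-a)$. Let $Q$ be the law with an atom
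$\kappa(1-a)$ at $0$ and density $\kappa(a^2/\eps)e^{-\sigma y}$
on $y>0$. Its normalization satisfies
\begin{equation}
1/\kappa=(1-a)(1+a/\eps)\le e^{R(\eps)}. \nonumber
\end{equation}
The density of $Y_i$ with respect to $Q$ is
\begin{equation}
\kappa^{-1}\exp\big(\sigma y-(a/\eps)(y-x_i)_+-(x_i-y)_+/\beta\big).
\nonumber
\end{equation}
On the event above, these exponents add up to
$v(\sigma-a-\eps/\beta)+O(\sqrt v)=O(\sqrt v)$. Hence, the event
has $Q^{v}$-probability at least $e^{-vR(\eps)-O(\sqrt v)}$.

Under $Q^v$, given that $k\ge1$ coordinates are nonzero, the
normalized vector is uniform on a uniformly chosen face with $k$
vertices. This law does not depend on $a$. The average of these
$v$ laws therefore gives mass $e^{-vR(\eps)-O(\sqrt v)}$ to the
ball of radius $\eps+\delta$ around every remaining $x/v$, when
$v$ is large. Take a maximal $\delta$-separated set of the
remaining PMFs. With positive probability,
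$e^{vR(\eps)+O(\sqrt v)}$ independent samples meet the balls
around all its members, and then they cover with radius $\eps'$.
\end{proof}

\subsection{The Joint PMFs Produced by a Soft Decoder}

From now on $q$ is a fixed prime power, implied constants may
depend on it, and $d\triangleq q^N$. We identify $\GF^N(q)$ with
$\{0,\ldots,d-1\}$ through base $q$ digits.

\begin{definition}\textbf{$\eps$-Universal Code:} Let
$\set{C}\subseteq\GF^n(q)$ be a linear code with $n\ge N$. Its
\textbf{number of parity checks} is $n-\dim\set{C}$. For inputs
$w_i:\GF(q)\to(0,\infty)$, its \textbf{output} is the PMF
\begin{equation}
p_w(\vect{x})=\frac1Z
\sum_{\substack{\vect{c}\in\set{C}\\(c_1,\ldots,c_N)=\vect{x}}}
\ \prod_{i=1}^n w_i(c_i), \nonumber
\end{equation}
where $Z$ is the normalization constant. A limit of outputs is
called \textbf{attainable}. The code is \textbf{$\eps$-universal}
if every PMF on $\GF^N(q)$ is within $\eps$ of an output.
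$L(N,\eps,r)$ is the least length of such a code with at most $r$
parity checks.
\end{definition}

As in \cite{by}, the code must carry the joint PMF. If only the
$N$ marginals were required, one could feed the answers to a code
with no checks. The dual Hamming code is $\eps$-universal for all
$\eps>0$ and has length $M<d$. Hence, $L(N,\eps,d)$ is the least
length without any limit on the checks.

We use three known results.

\emph{Factorization} \cite{by}: every real function of
$\vect{z}\in\GF^\nu(q)$ is a constant plus a sum of functions of
the linear forms $\vect{a}\vect{z}^T$, with one $\vect{a}$ from
each line through the origin. This is the logarithm of the
factorization into soft parity check interactions (SPCIs).

\emph{Sign patterns} \cite{warren,alon}: $m\ge K$ real polynomials
of degree at most $D$ in $K$ variables take at most $(8eDm/K)^K$
sign patterns in $\{-,0,+\}^m$.

\emph{Zero sums} \cite{olson}: if $p_0$ is prime, any family of
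more than $(p_0-1)g$ vectors in $\GF^g(p_0)$ has a nonempty
subfamily with sum zero.

\section{Factorization of Joint PMFs with Few Parity Checks
\label{fact}}

\subsection{Circuits from Parity Check Interactions}

Give the $i^{th}$ symbol a real \emph{cost} $E_i(c_i)$ and a
positive \emph{multiplier} $\mu_i(c_i)$, and apply the input
$\mu_ie^{-\beta E_i}$. As $\beta\to\infty$, the posterior
concentrates on the codewords of least total cost, with
probabilities proportional to $\prod_i\mu_i(c_i)$. We call these
codewords \emph{ground states}.

Nonlinear conditions can be placed on ground states. Consider a
circuit that reads symbols of a code and whose gates are arbitrary
functions $\GF^2(q)\to\GF(q)$. For each gate, append a free symbol
for its output. Also append $q^2+q+1$ symbols that equal the
linear forms, one from each line, of its two inputs and its
output. By the factorization result, costs on these last symbols
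can add up to a constant plus $\Lambda$ times the indicator that
the gate is violated. We can likewise charge $\Lambda$ if the
circuit rejects, or if a symbol differs from a prescribed value.

Suppose that some codeword with the prescribed values is accepted,
and let $\Lambda$ exceed the total range of all other costs. Then
the ground states are exactly the cheapest accepted codewords with
the prescribed values, each extended in one way. Gate outputs may
carry costs of their own. Each gate takes $O(1)$ symbols and
$O(1)$ parity checks.

\subsection{Storing Data in an Ordering}

Let $\pi$ be a permutation of $\{1,\ldots,m\}$. For every set $s$
of $k$ indices,
\begin{equation}
\sum_{u\in s}\pi(u)-\frac{k(k+1)}{2}\ge0, \label{chain}
\end{equation}
with equality only for the initial segment $\{u:\pi(u)\le k\}$.
Thus $m$ costs select one of $m!$ chains of ground states.

\begin{ex}
Let $(\pi(1),\pi(2),\pi(3))=(3,1,2)$. The left side of
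(\ref{chain}) vanishes on $\{2\}$, $\{2,3\}$ and $\{1,2,3\}$, and
is at least one on the other nonempty sets.
\end{ex}

A circuit sees only one set of the chain at a time, so the data
must be readable from single sets. For an integer $b\ge1$ put
\begin{equation}
\Pi=2^bN^4,\qquad m=(N+1)\Pi. \nonumber
\end{equation}
Divide $\{1,\ldots,m\}$ into $N$ tracks of equal size. In each
track, give each label in $\{0,1\}^b$ to exactly $N^4+N^3$
indices. For a set $s$, let $H(s)\in\{0,1\}^{Nb}$ list, track by
track, the modulo two sum of the labels in $s$. A string of $Nb$
bits is called a \emph{page}.

\begin{theorem}\label{pages}
Let $b=O(N)$, $\log B=O(N)$, and let $N$ be large. For any pages
$D_{g,j}$, $1\le g\le B$, $1\le j\le\Pi$, there are pages
$z_1,\ldots,z_\Pi$ and permutations $\pi_1,\ldots,\pi_B$ whose
initial segments $s_{g,k}=\{u:\pi_g(u)\le k\}$ satisfy
\begin{equation}
H(s_{g,jN})=D_{g,j}\oplus z_j\quad\text{for all }g,j. \nonumber
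\end{equation}
\end{theorem}

\begin{proof}
Choose the $z_j$ independently and uniformly. For fixed $g$, start
from the empty set, and at step $j$ add one unused index from each
track so that $H$ becomes $D_{g,j}\oplus z_j$. The labels required
in a given track are independent and uniform. The demand for one
label is therefore binomial with mean $N^4$. By the Chernoff
bound, it exceeds the supply $N^4+N^3$ with probability at most
$e^{-N^2/3}$. There are $BN2^b=e^{O(N)}$ choices of $g$, track and
label, so for some $z_1,\ldots,z_\Pi$ no supply is exceeded. The
unused indices are placed last.
\end{proof}

\subsection{The Factorization}

Only every $N^{th}$ set of a chain carries a page. The weights of
the other sets are still free, and we use them to hold exact
probabilities.

\begin{theorem}\label{machine}
Fix a polynomial time function $F$ that maps a bit string and an
integer to a nonnegative integer. Suppose that $r\le d$,
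$\log r/\log N\to\infty$ and $d/N^2\le K\le2d$. For large $N$
there are a linear code of length $(1+o(1))K/(q-1)$ with at most
$r$ parity checks, and integers
\begin{equation}
A\sim K,\qquad P\sim K/N,\qquad \ell\sim N\log_2r, \nonumber
\end{equation}
with the following property. Let $D_1,\ldots,D_P\in\{0,1\}^\ell$,
and let $W(x)\ge0$ be reals that vanish for $x\ge A$. If
\begin{equation}
W(x)+\sum_{i=1}^PF(D_i,x),\qquad 0\le x<d, \label{mixture}
\end{equation}
is not identically zero, then its normalization is attainable.
\end{theorem}

\begin{proof}
Take $b\le\log_2d$, to be fixed at the end, and $\Pi,m$ as above.
Put $h=\lceil K/((q-1)m)\rceil\le q^{N+1}$. For $0\le j<h$, let
$\vect{a}_j\in\GF^{N+2}(q)$ consist of a one followed by the
digits of $j$. The $B=(q-1)h$ vectors $\alpha\vect{a}_j$,
$\alpha\ne0$, are distinct. We call them \emph{addresses} and use
them as the indices $g$ of Theorem~\ref{pages}. Put
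\begin{equation}
A=Bm(1-1/N),\qquad P=B\Pi,\qquad \ell=Nb. \nonumber
\end{equation}
Number the pairs $(g,k)$ with $1\le k\le m$ and $N\nmid k$
lexicographically as $\iota(g,k)\in\{0,\ldots,A-1\}$.

\emph{The code.} Its free symbols are $\vect{x}$, the $mh$
\emph{cells} $y_{u,j}$, the bits of $z_1,\ldots,z_\Pi$, and the
bits of a counter $t$ long enough to hold every value of $F$ on a
page and an $x<d$. For each $u\le m$ it also contains the syndrome
\begin{equation}
\boldsymbol{\sigma}_u=\sum_{j}y_{u,j}\vect{a}_j, \nonumber
\end{equation}
which takes $N+2$ parity checks. Put
$s=\{u:\boldsymbol{\sigma}_u\ne0\}$ and $k=|s|$. A circuit, which
does not read the cells, accepts if all bits lie in $\{0,1\}$,
$k\ge1$, all nonzero syndromes equal one address $g$, and one of
the following holds:
\begin{enumerate}
\item $N\nmid k$, $t=0$ and $x=\iota(g,k)$;
\item $k=jN$ with $j\le\Pi$, and $t<F(H(s)\oplus z_j,x)$.
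\end{enumerate}
The circuit also computes the indicators of $k\ge i$ for
$1\le i\le m$. Comparing syndromes, counting, computing $H$ and
selecting $z_j$ take $mN^{O(1)}$ gates. Evaluating $\iota$ and $F$
takes $N^{O(1)}$ gates.

Hence, for a constant $c$ that depends only on $q$ and $F$, the
number of checks and the number of symbols other than cells are at
most $mN^c$. Choose $b=\lfloor\log_2(r/N^{c+8})\rfloor$. Then
$b\sim\log_2r$ and $mN^c\le2r/N^3$, which is at most $r$ and is
$o(K)$. Also $m=o(K)$, so $Bm\sim K$. The length and $A,P,\ell$
are as claimed.

\emph{The costs.} Index the given pages as $D_{g,j}$, apply
Theorem~\ref{pages}, and prescribe the values of the $z_j$. A zero
cell costs nothing. The value $y_{u,j}=\alpha\ne0$ costs
$m+1+\pi_g(u)$, where $g=\alpha\vect{a}_j$. One nonzero cell costs
at most $2m+1$ and two cost more. So the unique cheapest way to
make $\boldsymbol{\sigma}_u=g$ uses a single cell, and the unique
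cheapest way to make $\boldsymbol{\sigma}_u=0$ uses none.

Let the indicator of $k\ge i$ cost $-(m+1+i)$ when it is one. The
least cost of an accepted word with given $g$ and $s$ is then the
left side of (\ref{chain}) for $\pi_g$. Cost zero occurs, for
instance when $\iota(g,k)=0$. Thus the ground states correspond
one to one to the tuples $(g,k,x,t)$ accepted with $s=s_{g,k}$.

\emph{The multipliers.} Choose any positive numbers $V_{g,k}$,
with $V_{g,0}=1$. Give the value $y_{u,j}=\alpha\ne0$ the
multiplier $V_{g,i}/V_{g,i-1}$, where $g=\alpha\vect{a}_j$ and
$i=\pi_g(u)$. All other multipliers are one. The product
telescopes, and the ground state $(g,k,x,t)$ has weight $V_{g,k}$.

Set $V_{g,k}=W(x)$ if $\iota(g,k)=x<d$, and $V_{g,k}=1$ in all
other cases. Zero values of $W$ are reached by a further limit.
The ground states of the first kind contribute $W(x)$ to $x$.
Those of the second kind contribute $F(D_{g,j},x)$ for each
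$(g,j)$, one for each allowed $t$. The total is (\ref{mixture}).
\end{proof}

\section{The Outputs of a Code with Few Parity Checks
\label{degree}}

Scale every input to be a PMF, so that the inputs are described by
$K=(q-1)n$ real variables. Then $Zp_w(\vect{x})$ is a polynomial
in them of degree at most $n$. If we counted sign patterns with
this degree, we would not see the number of checks. The next
theorem lowers the degree.

\begin{theorem}\label{lowdeg}
Let a linear code of length $n$ have at most $r$ parity checks,
$r\ge1$, and let $0<\eta<1$. Its inputs can be divided into at
most $(q(2+\log_2n))^K$ classes with the following property. For
each class there are polynomials $P_{\vect{x}}$ in the $K$
variables, of degree at most $N+O(r\log(2r/\eta))$, such that
\begin{equation}
|P_{\vect{x}}(w)-Zp_w(\vect{x})|\le\eta\,Zp_w(\vect{x}) \nonumber
\end{equation}
for all $\vect{x}$ and all $w$ in the class.
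\end{theorem}

\begin{proof}
Let $\vect{h}_i\in\GF^r(q)$ be the columns of a parity check
matrix. For $i>N$, let $a_i$ maximize $w_i$, and let the $y_i$ be
independent with $\Pr\{y_i=u\}=w_i(a_i+u)$. Note that
$\Pr\{y_i=0\}\ge1/q$. Put $\vect{Y}=\sum_{i>N}y_i\vect{h}_i$ and
$f(\vect{s})=\Pr\{\vect{Y}=\vect{s}\}$. Then
\begin{equation}
Zp_w(\vect{x})=\prod_{i\le N}w_i(x_i)\cdot
f\Big(-\sum_{i\le N}x_i\vect{h}_i-\sum_{i>N}a_i\vect{h}_i\Big).
\nonumber
\end{equation}
It suffices to approximate each $f(\vect{s})$ with relative error
$\eta$ and degree $O(r\log(2r/\eta))$.

For a pair $e=(i,u)$ with $i>N$ and $u\ne0$, write
$\pi_e=\Pr\{y_i=u\}$ and $\vect{v}_e=u\vect{h}_i$. Let $m_e$ be
$\pi_e$ rounded down to a power of two if $\pi_e\ge1/n$, and zero
otherwise. Thus $m_e\le\pi_e\le2m_e+1/n$. A class is specified by
all $a_i$ and $m_e$, which gives the stated count.

Regard $\GF^r(q)$ as a space of dimension $g=O(r)$ over the prime
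field $\GF(p_0)$. All spans and dimensions below are over that
field. Put
\begin{equation}
\eta_1=\frac\eta4,\quad
\gamma=\frac{1-\cos(2\pi/p_0)}{q},\quad
\lambda=\frac1\gamma\log\frac{2qg}{\eta_1}. \nonumber
\end{equation}

\emph{Step 1: a decision tree.} Initially all pairs are
\emph{open}. Let $U$ be the span of the $\vect{v}_e$ of the open
pairs. Suppose that some subspace $U'\subset U$ of codimension
$j\ge1$ satisfies
\begin{equation}
\sum_{e\text{ open},\ \vect{v}_e\notin U'}m_e<\lambda j.
\label{light}
\end{equation}
Choose one by a fixed rule, and go through the pairs $(i,u)$ in
this sum, asking for each one still open whether $y_i=u$. The
answer ``no'' closes the pair, and ``yes'' closes all pairs of
coordinate $i$. Then recompute $U$ and repeat. Stop when no $U'$
satisfies (\ref{light}).

The tree depends only on the class. A round with codimension $j$
lowers $\dim U$ by at least $j$. Hence, along every branch,
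\begin{equation}
\sum_{e\text{ asked}}\pi_e\le T\triangleq2\lambda g+q.
\label{budget}
\end{equation}
Put $\tau=\lceil\log_2(e^{2qT}/\eta_1)\rceil$, which is
$O(r\log(2r/\eta))$.

\emph{Step 2: at a leaf, $\vect{Y}$ is almost uniform.} Condition
on a leaf. The $y_i$ remain independent. Those that received a
``yes'' are fixed, and contribute some $\vect{s}_0$ to $\vect{Y}$.
Every other $y_i$ takes the value zero or an open value, each with
at least its original probability. So $\vect{Y}\in\vect{s}_0+U$.

Let $\chi$ be a character of $U$ and let $y_i$ not be fixed. In
the expansion of $1-|\E\chi(y_i\vect{h}_i)|^2$ over two
independent copies of $y_i$, all terms are nonnegative. Keeping
those in which one copy is zero gives
\begin{equation}
|\E\chi(y_i\vect{h}_i)|^2\le1-2\gamma
\sum_{e=(i,u)\text{ open},\ \chi(\vect{v}_e)\ne1}m_e. \nonumber
\end{equation}
Consequently,
\begin{equation}
|\E\chi(\vect{Y}-\vect{s}_0)|\le
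\exp\Big(-\gamma\sum_{e\text{ open},\ \chi(\vect{v}_e)\ne1}m_e\Big).
\label{bias}
\end{equation}

Let each open pair arrive independently at an exponential time of
rate $m_e$. Let $J$ be the codimension in $U$ of the span of the
vectors that have arrived by time $\gamma$. The right side of
(\ref{bias}) is the probability that $\chi$ is trivial on this
span, so its sum over all $\chi$ is $\E p_0^J$. Since
(\ref{light}) fails at a leaf, a codimension $j$ drops by one at
rate at least $\lambda j$. Therefore $J$ is stochastically at most
the number of survivors at time $\gamma$ among $g$ independent
lifetimes of rate $\lambda$. This gives
\begin{equation}
\E p_0^J\le(1+p_0e^{-\lambda\gamma})^g\le1+\eta_1. \nonumber
\end{equation}
The trivial character contributes one. By Fourier inversion, each
point of $\vect{s}_0+U$ has conditional probability
$(1\pm\eta_1)/|U|$.

\emph{Step 3: long branches are negligible for every $\vect{s}$.}
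Call a leaf \emph{long} if it has more than $(p_0-1)g+\tau$
answers ``yes''. Take an outcome $y$ with $\vect{Y}=\vect{s}$ that
reaches a long leaf. By the zero sum result, we can repeatedly set
to zero a family of ``yes'' coordinates whose contributions
cancel, until at most $(p_0-1)g$ of them remain. This yields an
outcome $y'$ with the same $\vect{Y}$. It differs from $y$ on a
set $I$ of more than $\tau$ coordinates, and
\begin{equation}
\Pr(y)\le2^{-\tau}\Pr(y')\prod_{i\in I}2q\,\pi_{(i,y_i)}.
\label{switch}
\end{equation}

Fix $y'$. Any $y$ that is mapped to $y'$ is determined by its
leaf. In the tree, a question $e=(i,u)$ with $y'_i\ne0$ has a
forced answer. Any other question multiplies the product in
(\ref{switch}) by $1$ for ``no'' and by $2q\pi_e$ for ``yes''. By
induction from the leaves, the sum of the products over all such
$y$ is at most the largest value of $\prod(1+2q\pi_e)$ along a
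branch. By (\ref{budget}), this is at most $e^{2qT}$. Summing over
$y'$, the long leaves contribute at most
$2^{-\tau}e^{2qT}f(\vect{s})\le\eta_1f(\vect{s})$ to $f(\vect{s})$.

\emph{Step 4: the probability of a leaf.} This probability is
\begin{equation}
\prod_{e\text{ answered yes}}\pi_e\ \cdot\ \prod_i(1-\xi_i),
\nonumber
\end{equation}
where $i$ runs over the coordinates with no ``yes'', and $\xi_i$
is the sum of $\pi_e$ over the asked pairs of coordinate $i$. We
have $\xi_i\le1-1/q$ and $\sum_i\xi_i\le T$, so the second product
is at least $e^{-qT}$. Discarding its terms of degree above $\tau$
in the $\xi_i$ changes it by at most
$\sum_{j>\tau}T^j/j!\le2^{-\tau}e^{2T}$. The relative error is at
most $2^{-\tau}e^{(q+2)T}\le\eta_1$.

Now sum these truncated probabilities, each divided by its $|U|$,
over the leaves that are not long and have
$\vect{s}\in\vect{s}_0+U$. The sum is a polynomial of degree at
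most $(p_0-1)g+2\tau$, and its coefficients depend only on the
class and on $\vect{s}$. By Steps 2--4, it lies between
$\frac{(1-\eta_1)^2}{1+\eta_1}f(\vect{s})$ and
$\frac{1+\eta_1}{1-\eta_1}f(\vect{s})$. Its relative error is
therefore at most $\eta$.
\end{proof}

\section{The Shortest Universal Marginalization Machine\label{umm}}

The two preceding sections can now be compared with the size of
the space of PMFs.

\begin{theorem}\label{law}
Fix a prime power $q$ and $\eps_0<1$. Let $N\to\infty$, and let
$\eps$ and $r$ depend on $N$ so that $0<\eps\le\eps_0$, $r\le q^N$
and $\log r/\log N\to\infty$. Then (\ref{main}) holds.
\end{theorem}

\begin{proof}
Write $R=R(\eps)$ and $K_0=dR/(R+\log r)$. We must show that
$(q-1)L(N,\eps,r)\sim K_0$. Note that $R\ge R(\eps_0)>0$,
$R=\log(1/\eps)+O(1)$ and $K_0=\Omega(d/N)$.

\emph{Lower bound.} Take an $\eps$-universal code with at most $r$
checks and put $K=(q-1)n$. We may assume $K\le d$. Apply
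Theorem~\ref{lowdeg} with $\eta=\eps/N$. In a given class put
$P=\sum_{\vect{x}}P_{\vect{x}}$ and
$\tilde p_w=P_{\vect{x}}/P$. Then $\Delta(p_w,\tilde p_w)\le2\eta$.

Define the levels $\theta_j=((1+\eta)^j-1)/d$ for $0\le j\le J$,
where $J=O(N/\eta)$ is chosen so that $\theta_J>1$. The signs of
the $dJ$ polynomials $P_{\vect{x}}-\theta_jP$, $j\ge1$, place each
$\tilde p_w(\vect{x})$ in an interval $[\theta_j,\theta_{j+1})$.
The length of this interval is
$\eta(\theta_j+1/d)\le\eta(\tilde p_w(\vect{x})+1/d)$. So two
inputs with the same class and signs have
$\Delta(\tilde p_w,\tilde p_{w'})\le\eta$, and their outputs are
within $5\eta$. One output for each class and sign pattern
therefore forms a cover of radius $\eps+5\eta$.

Add unused variables so that their number is
$K'=\max(K,\lceil d/N^2\rceil)$. With $D$ the degree in
Theorem~\ref{lowdeg}, the sign pattern bound gives
\begin{align}
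\log\Gamma(d,\eps+5\eta)
&\le K'\log\frac{8eDdJ\,q(2+\log_2n)}{K'} \nonumber\\
&\le K'\big(R+\log r+O(\log(N+R))\big). \nonumber
\end{align}
On the other hand, $R(\eps+5\eta)\ge R-5/N$, so
Theorem~\ref{cover} bounds the left side below by $dR(1-O(1/N))$.
Since $\log(N+R)=o(R+\log r)$, we get $K'\ge(1-o(1))K_0$. This
exceeds $\lceil d/N^2\rceil$ for large $N$, and hence $K'=K$.

\emph{Upper bound.} We first write a PMF $p$ in the form
(\ref{mixture}). Fix $0<\delta<1/2$, a block length $v$, and a set
$\set{Q}$ of rational PMFs on $v$ letters that covers with radius
$\rho$. Let $G$ be their common denominator. Let $0<\eta<1$ with
$\log(1/\eta)=O(N)$, and put $S=d/(v\eta)$.

Let $A'$ be the largest integer not above $\min(A,d)$ for which
$v$ divides $d-A'$. Set $W(x)=SGp(x)$ for $x<A'$ and $W(x)=0$
otherwise. Cut the other values of $x$ into $J=(d-A')/v$
consecutive blocks. If block $j$ has mass $\mu_j$, its
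\emph{record} consists of $k_j=\lfloor S\mu_j\rfloor$ and of a
member $y_j$ of $\set{Q}$ within $\rho$ of the conditional PMF on
the block. Any $y_j$ will do if $\mu_j=0$.

A page lists the starting position of a run of consecutive blocks,
their number, and their records. The function $F$ returns
$k_jGy_j(x)$ if $x$ lies in a listed block $j$, and zero otherwise.
With each block listed once, (\ref{mixture}) divided by $SG$ is a
measure $p^-$ of total mass between $1-\eta$ and $1$. Its
normalization $p'$ satisfies $p'\ge p^-$, so
\begin{equation}
\Delta(p,p')\le\sum_x(p(x)-p^-(x))_+\le\rho+J/S\le\rho+\eta.
\label{error}
\end{equation}

Integers are written in the Elias delta code \cite{elias}, which
spends at most $(1+\delta)\log_2(k+1)+O_\delta(1)$ bits on
$k\ge0$. We have $\log(k_j+1)\le\log(1/\eta)+\eta k_j$ and
$\sum_j\eta k_j\le d/v$. Thus the records occupy at most
\begin{equation}
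J\big((1+\delta)\log(1/\eta)+\log|\set{Q}|\big)+C_\delta\,d/v
\label{size}
\end{equation}
nats, where $C_\delta$ depends only on $\delta$. Each record and
each page header has $O(N)=o(\ell)$ bits. Hence, greedy packing
into the pages of Theorem~\ref{machine} succeeds whenever
(\ref{size}) is at most $(1-\Omega(1))K\log r$. By passing to
subsequences, it suffices to treat three cases.

1) Suppose that $\eps\to\eps_*>0$. Take $\delta<\eps_*/5$,
$\eta=\delta$, $\rho=\eps_*-3\delta$ and $R'=R(\eps_*-4\delta)$.
By Theorem~\ref{cover} and a small perturbation of the centers, we
can take $\log|\set{Q}|\le vR'+O(\sqrt v)$. For a large fixed $v$,
(\ref{size}) is then at most $d(R'+\delta)$. So
$K=d(R'+2\delta)/\log r$ suffices, and the error (\ref{error}) is
less than $\eps$ for large $N$. The ratio $K/K_0$ tends to
$(R'+2\delta)/R(\eps_*)$.

2) Suppose that $\eps\to0$ and $R=O(\log r)$. Take $v=1$,
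$|\set{Q}|=1$, $\rho=0$, $\eta=\eps/2$ and $K=(1+2\delta)K_0$. For
large $N$ we have $A'\ge K_0$. Since $(d-K_0)R=K_0\log r$,
(\ref{size}) is at most $(1+\delta)K_0\log r+O_\delta(d)$. The
last term is negligible, because
$K_0\log r\ge\frac d2\min(R,\log r)$. The records fit, and the
error is at most $\eps/2$.

3) Suppose that $R/\log r\to\infty$, so that $K_0\sim d$. Take
$K=(1+\delta)d$ and $F=0$. Then $A\ge d$ for large $N$, and every
PMF is attainable.

In each case an attainable PMF is at distance strictly less than
$\eps$ from $p$, and hence so is an output. The code does not
depend on $p$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{ex}
Let $q=2$ and place no limit on the checks. For $\eps=1/3$ the
least length is asymptotic to
$\log_2(4/3)\,2^N/N\approx0.415\cdot2^N/N$. Allowing only
$2^{N/2}$ checks doubles it. Without a limit on the checks, the
error $\eps=2^{-\alpha N}$ with fixed $\alpha>0$ requires the
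fraction $\alpha/(1+\alpha)$ of the dual Hamming length. That
length is asymptotically optimal if and only if
$\log(1/\eps)/N\to\infty$.
\end{ex}

In the UMM of \cite{by}, every auxiliary variable is a linear
function of $\vect{x}$, and the output is a product of SPCIs. Our
cells are not determined by $\vect{x}$. A count of threshold
functions, in the manner of \cite{coverthr}, shows that a saving
of more than a constant factor requires such variables.

\begin{theorem}
For fixed $q$ and $0<\eps<1$, every $\eps$-universal code of
dimension $N$ has length $\Omega(M)$.
\end{theorem}

\begin{proof}
The first $N$ symbols must take all $d$ values, since a point mass
on a missing value is at distance one from every output. So they
determine the codeword. After scaling to $w_i(0)=1$, each
$\log p_w(\vect{x})$ is linear in the $K+1$ variables
$\log w_i(u)$ and $\log Z$, where $K=(q-1)n$. Assume $K+1\le d$.

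Put $\theta=(1-\eps)/2$, fix $\alpha>0$ with
$(\alpha/\theta)^\theta\le1/4$, and let $a=\lfloor\alpha d\rfloor$.
If $p_w$ is within $\eps$ of the uniform PMF on a set $\set{B}$ of
size $a$, then $\set{X}=\{\vect{x}:p_w(\vect{x})\ge\theta/a\}$ has
at most $a/\theta$ elements, and at least $\theta a$ of them lie
in $\set{B}$. One such set $\set{X}$ serves at most a fraction
$2^a(\alpha/\theta)^{\theta a}\le2^{-a}$ of all sets $\set{B}$.
The sign pattern bound now gives $(8ed/(K+1))^{K+1}\ge2^a$, which
forces $K=\Omega(d)$.
\end{proof}

\section{Conclusion and Future Directions}

We have found the asymptotic length of the shortest UMM over a
fixed finite field, for every error bounded away from one and
every superpolynomial number of parity checks up to $q^N$. At a
fixed error the dual Hamming code can be improved by a factor of
order $\log r$, which is at most of order $N$. The improvement
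disappears when the error is superexponentially small.

The result concerns exact decoding with inputs of unrestricted
range. We make no claim about the sum-product algorithm on these
codes, and for analog hardware it would be useful to know the
least length when the log-likelihood ratios are bounded. The
leading constant is also left open when the number of checks is
polynomial in $N$.

\begin{thebibliography}{99}

\bibitem{by} M. F. Bayramo\u{g}lu and A. \"{O}. Y\i lmaz,
``Factorization of joint probability mass functions into parity
check interactions,'' arXiv:0901.3056, 2009.

\bibitem{thesis} M. F. Bayramo\u{g}lu, ``The Hilbert space of
probability mass functions and applications on probabilistic
inference,'' Ph.D. thesis, Middle East Technical University, 2011,
arXiv:1502.02940.

\bibitem{mr} G. Mont\'ufar and J. Rauh, ``Hierarchical models as
marginals of hierarchical models,'' arXiv:1508.03606.

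\bibitem{mra} G. Mont\'ufar, J. Rauh, and N. Ay, ``Expressive
power and approximation errors of restricted Boltzmann machines,''
in \emph{Proc. NIPS}, 2011.

\bibitem{lupanov} O. B. Lupanov, ``On a method of circuit
synthesis,'' \emph{Izv. VUZ Radiofizika}, vol. 1, 1958.

\bibitem{yarotsky} D. Yarotsky, ``Optimal approximation of
continuous functions by very deep ReLU networks,'' in
\emph{Proc. COLT}, 2018.

\bibitem{rank} A. Jiang, R. Mateescu, M. Schwartz, and J. Bruck,
``Rank modulation for flash memories,'' \emph{IEEE Trans. Inf.
Theory}, vol. 55, 2009.

\bibitem{wom} R. L. Rivest and A. Shamir, ``How to reuse a
`write-once' memory,'' \emph{Inform. Control}, vol. 55, 1982.

\bibitem{bp} I. B\'ar\'any and A. P\'or, ``On 0-1 polytopes with
many facets,'' \emph{Adv. Math.}, vol. 161, 2001.

\bibitem{cf} F. Castillo and L. Ferroni, ``Almost factorial many
facets for 0/1-polytopes,'' arXiv:2608.27247, 2026.

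\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by
nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133,
1968.

\bibitem{kps} S. Khanna, A. Putterman, and M. Sudan, ``Code
sparsification and its applications,'' in \emph{Proc. SODA}, 2024.

\bibitem{berger} T. Berger, \emph{Rate Distortion Theory}.
Prentice-Hall, 1971.

\bibitem{alon} N. Alon, ``Tools from higher algebra,'' in
\emph{Handbook of Combinatorics}. Elsevier, 1995.

\bibitem{olson} J. E. Olson, ``A combinatorial problem on finite
Abelian groups, I,'' \emph{J. Number Theory}, vol. 1, 1969.

\bibitem{elias} P. Elias, ``Universal codeword sets and
representations of the integers,'' \emph{IEEE Trans. Inf. Theory},
vol. 21, 1975.

\bibitem{coverthr} T. M. Cover, ``Geometrical and statistical
properties of systems of linear inequalities with applications in
pattern recognition,'' \emph{IEEE Trans. Electron. Comput.},
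vol. 14, 1965.

\end{thebibliography}

\end{document}
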